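# Scan Length and the Cost of Differentially Private Decentralized Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized independent component analysis (ICA) compensates for short fMRI scans by combining many subjects, and correlated noise lets sites do this privately. We ask at what rate subjects can be exchanged for time points, and we show that this rate has a jump. Consider $R$ sources, $T$ time points per subject and a Gaussian privacy parameter $\mu$. A protocol releases noisy sums of arbitrary, adaptively chosen statistics of whole scans, with each subject entering one sum. If $T\ge CR$, then $\Theta(R/\mu)$ subjects are necessary and sufficient to recover every source, and two rounds are enough. If $T\le cR$, then $\tilde\Omega(R^2/(\mu\sqrt T))$ subjects are needed to find even one source, regardless of computation. Shortening the scans by a constant factor can therefore multiply the required number of subjects by $\tilde\Omega(\sqrt R)$. A divide-and-conquer algorithm matches the short-scan bound when privacy noise dominates sampling noise.

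## I. Introduction

Temporal ICA explains fMRI data as a mixture of independent time courses. A single scan is often too short for this analysis, so research groups combine subjects across sites. Since the scans are sensitive, what the sites release should satisfy differential privacy (DP).

Imtiaz et al. [1] proposed the $\mathsf{CAPE}$ protocol for this purpose. The sites add correlated noise that mostly cancels, and the resulting average is no noisier than one released by a trusted curator. Their $\mathsf{capeDJICA}$ algorithm applies $\mathsf{CAPE}$ to clipped Infomax gradients and protects each subject's entire scan. Their experiments vary the number of subjects. The scan length cancels from their sensitivity calculation and plays no further role.

In this paper we ask: **how many more subjects does a private collaboration need when its scans are shorter?** Averaging within a scan suggests that the number of subjects should scale as $1/\sqrt T$. We show that this scaling cannot be improved while a scan is too short to be separated on its own. Once scans are long enough for that, the requirement drops by a polynomial factor.

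**Our Contribution.** The table gives the required number of subjects. Here $\mu\approx\epsilon/\sqrt{2\log(1/\delta)}$, and tildes hide logarithms of $R$ and $1/\mu$.

| Noise model | Short scans, $T\le cR$ | Long scans, $T\ge CR$ |
|---|---|---|
| $\mathsf{CAPE}$ | $\tilde\Omega\big(R^2/(\mu\sqrt T)\big)$ | $\Theta(R/\mu)$ |
| Independent noise for each subject | $\tilde\Theta\big(R^4/(\mu^2T)\big)$ | $\Theta(R^2/\mu^2)$ |

- For long scans, we give a two-round protocol that is optimal up to a constant factor (Theorem 1).
- For short scans, we prove a lower bound that allows every statistic of a scan, every message dimension and unlimited computation (Theorem 2). This is the main result.
- We give an algorithm that attains this bound when privacy noise dominates (Theorem 3). This covers the second row of the table, and the first row when $\mu\le\sqrt T/R^2$.

The lower bound assumes that each subject enters one release. We extend it to repeated participation only when privacy noise dominates (Section IV-A).

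**Related Work.** Auddy and Yuan [2] showed that non-private ICA needs $\Theta(R)$ samples, or about $R^2$ for low-degree algorithms. We use their estimator. Private tensor decompositions appear in [3], [4], non-private alignment of local ICA estimates in [5], and lower bounds for particular ICA algorithms in [6]. These works do not bound the number of subjects needed by every private protocol.

The $\sqrt T$ gain from averaging within a user is standard [7], and users who can solve a problem alone are known to make privacy cheaper [8]. The closest phenomenon we know is due to Kent, Berrett and Yu [9], who found a transition in the number of samples per user for locally private sparse mean estimation. Our Lemma 3 is a Fisher-information form of the hybrid argument of Cheu and Ullman [10].

We also borrow hashing for private clustering [11], the eigenvalue multiplicity argument for quasirandom groups [12], and the use of log-Sobolev inequalities to bound information [13]. Algorithm 2 combines the Newton–Schulz iteration with random splitting in the manner of Cantor and Zassenhaus [14].

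## II. Data and Privacy Model

**Notation.** We write $\|\cdot\|$ for Euclidean and Hilbert norms. Constants $c,C>0$ may change from line to line, and in the upper bounds they may depend on the source class. The dimension $R$ is sufficiently large, and $o(1)$ refers to $R\to\infty$.

**The ICA Model.** Each of $M$ subjects has a scan $\mathbf X=\mathbf A\mathbf S\in\mathbb R^{R\times T}$. The data are whitened, so $\mathbf A$ is orthogonal, with columns $a_1,\dots,a_R$. Time points are i.i.d. across and within subjects. The $R$ sources are independent, centered, of unit variance and of bounded sub-exponential norm. Their excess kurtoses $\kappa_i$ have a common known sign, and $0<\kappa_-\le|\kappa_i|\le\kappa_+$.

A protocol *recovers $\mathbf A$ within $\theta$* if it outputs $R$ vectors that, up to order and signs, are each within distance $\theta$ of the corresponding column.

**The Decentralized Data Problem.** One execution of $\mathsf{CAPE}$ returns an average across sites with the Gaussian noise of the pooled-data mechanism. We rescale this output to have unit noise.

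**Definition 1 (Cohort protocol).** The subjects are divided in advance into disjoint cohorts of sizes $n_1,\dots,n_J$. In round $t$, the aggregator uses the earlier releases to choose a measurable $q_t:\mathbb R^{R\times T}\to\mathbb R^d$ with $\|q_t\|\le\mu/2$. It receives
$$Y_t=\sum_{m\in\text{cohort }t}q_t(\mathbf X_m)+Z_t,\qquad Z_t\sim\mathcal N(0,\mathbf I_d).$$
The dimension $d$ is arbitrary. The *precision* of the protocol is $\beta=\mu(\sum_tn_t^2)^{1/2}\le M\mu$.

Replacing a scan moves one sum by at most $\mu$. The releases are therefore $(\alpha,\alpha\mu^2/2)$-Rényi DP for every $\alpha>1$, and $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP [15].

With $\mathsf{CAPE}$, a cohort can span all sites, so $\beta$ can be of order $M\mu$. If $S$ equal sites instead release separately, each site is a cohort and $\beta=M\mu/\sqrt S$.

Our algorithms use cohorts of equal size. If $J'$ of them evaluate the same statistic of norm at most $B$, the aggregator obtains its empirical average plus Gaussian noise with standard deviation
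$$\frac{2B}{\beta}\sqrt{J/J'}\tag{1}$$
in each coordinate.

## III. Long Scans: Separate Locally, Then Match

When $T\ge CR$, each scan yields its own estimate of $\mathbf A$. Precisely, Auddy and Yuan [2, Theorem 2.3] give an estimator with unit columns that recovers $\mathbf A$ within $C\sqrt{R/T}$ with probability at least $1-e^{-R}$. The remaining task is to agree privately on the order and signs of the columns.

> **Algorithm 1: Hash and average**
> 1. Publish $w=\lceil200\ln R\rceil$ standard Gaussian vectors $g_j$. Let $h(u)=(\operatorname{sign}(g_j^\top u))_{j\le w}$ be the code of $u$.
> 2. Compute local estimates $\hat a_1,\dots,\hat a_R$ from each scan.
> 3. On half of the cohorts, average the indicator vector of the set $\{\pm h(\hat a_i)\}\subset\{\pm1\}^w$.
> 4. Keep the codes with noisy frequency at least $R^{-1/3}$. Cluster them at Hamming distance $w/10$, and choose one code $h_i$ from each antipodal pair of clusters.
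> 5. On the other cohorts, average the matrix whose $i$-th column is the signed local estimate with code nearest to $h_i$. Return this average.

**Theorem 1 (Long scans).** *For each $\theta\in(0,1/2]$ there is a constant $C$ with the following property. If $T\ge CR$, there are $J\ge2$ equal cohorts, and $\beta\ge CR$, then Algorithm 1 recovers $\mathbf A$ within $\theta$ with probability $1-o(1)$.*

*Conversely, for every $T$, a cohort protocol with $\beta\le cR$ recovers a uniformly random $\mathbf A$ within $1/2$ with probability at most $1/4$.*

**Remark 1.** Two cohorts give $M=O(R/\mu)$. The local estimator takes exponential time. A polynomial-time replacement is given in [2] for $T$ of order $R^2$ or larger.

*Proof.* The codes $h(a_i)$ are independent and uniform. By Hoeffding's inequality, the $2R$ codes $\pm h(a_i)$ are at mutual distance at least $0.4w$ with probability $1-o(1)$. Fix a constant $\gamma\le1/30$ such that a Hamming ball of radius $\gamma w$ has at most $R^{1/4}$ points.

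Call a subject good if its local estimates are within $\theta_0$ of the signed columns and their codes are within $\gamma w$ of the corresponding true codes. An error of at most $\theta_0$ flips each bit independently with probability at most $\theta_0$. Choose the constant $\theta_0\le\theta/2$ so that $(e\theta_0/\gamma)^{\gamma w}\le R^{-4}$. A subject is then bad with probability at most $2R^{-3}$. By Markov's inequality, the bad fraction in each half is at most $R^{-2}$ with probability $1-o(1)$.

The first statistic has norm at most $\sqrt{2R}$. By (1), the noise in all $2^w$ coordinates is $O(\sqrt{\log R/R})$ with high probability. Each ball of radius $\gamma w$ around a true code contains a code of frequency at least $R^{-1/4}/2$. Codes outside these balls have frequency at most $R^{-2}$. Step 4 therefore finds exactly the $2R$ true clusters.

In Step 5, all good subjects use the same order and signs. The statistic has norm $\sqrt R$, so with high probability every output column has error at most $\theta_0+2R^{-2}+8R/\beta\le\theta$.

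For the converse, comparison with releases consisting of noise alone gives $I(\mathbf A;Y_1,\dots,Y_J)\le\beta^2/8$. Fix an output and expose the first $\lfloor R/2\rfloor$ columns in turn. Each is within $1/2$ of a signed output vector with conditional probability at most $2Re^{-cR}$. A fixed output thus succeeds on a set of Haar measure at most $e^{-cR^2}$, and Fano's inequality completes the proof. ∎

## IV. Short Scans: A Lower Bound for Every Statistic

**Theorem 2 (Short scans).** *There are absolute constants $c_0,C_0$ with the following property. Let every source be distributed as $(\xi+\sqrt8\,g)/3$, where $\xi$ is a uniform sign and $g$ is an independent standard normal. Let $\mathbf A$ be uniform on $SO(R)$ and let $T\le c_0R$. Consider a $J$-round cohort protocol with $\mu^2\le1/\log(RJ)$ and*
$$\beta\le\frac{R^2}{\sqrt T\,\log^{C_0}(RJ)}.$$
*Then any unit vector $\hat a$ computed from the releases satisfies*
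$$\max_i|\hat a^\top a_i|\le\frac{\log^{C_0}(RJ)}{\sqrt R}$$
*with probability $1-o(1)$, uniformly over protocols.*

**Remark 2.** These sources have excess kurtosis $-2/81$, so Theorem 1 applies to them as well. The required precision falls from $\tilde\Omega(R^{3/2})$ to $O(R)$ between $T=c_0R$ and $T=CR$. The condition on $\mu$ holds whenever the guarantee of Section II has $\epsilon\le1$ and $\delta\le1/(RJ)$.

The proof shows that a statistic is insensitive to $\mathbf A$ unless it is aligned with a few columns. It then shows that insensitive statistics do not help the aggregator find an aligned one.

Write $\mathrm{vol}$ for Haar probability on $SO(R)$ and $\|\cdot\|_p$ for its $L^p$ norms. Let $\partial_{ij}$ denote the derivative under rotation of columns $i$ and $j$, and put $|\nabla F|^2=\sum_{i<j}(\partial_{ij}F)^2$. A function has *level $\ell$* if it is a polynomial of degree at most $\ell$ in the entries of $\mathbf A$ and is orthogonal to all polynomials of lower degree. Functions may take values in a Hilbert space. Put $K=\lceil3\log_2(RJ)\rceil$.

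The following four lemmas are proved in Appendices B–E.

**Lemma 1 (One scan).** *Take the sources and $T$ of Theorem 2. Let $\|f\|\le B$ and $m(\mathbf A)=\mathbb Ef(\mathbf A\mathbf S)$. For $1\le\ell\le cR$, the part of $m$ at levels $\ell$ and above satisfies*
$$\|m_{\ge\ell}\|_2^2\le B^2\,\frac TR\Big(\frac{C\ell}R\Big)^{\ell/2}.$$

**Lemma 2 (Few columns at a time).** *Let $F$ have level $\ell$, with $1\le\ell\le R/4$, and be invariant under signed column permutations of determinant one. If $\ell<4$, then $F=0$. Otherwise $F$ is a sum of at most $R^\ell$ polynomials $X_\alpha$ of degree $\ell$, each depending on at most $\ell$ columns, such that for all $i<j$,*
$$\sum_\alpha\|\partial_{ij}X_\alpha\|_2\le\frac1R\Big(\frac{CR}\ell\Big)^{\ell/8}\|F\|_2.$$

For a law $\nu$ on the ball of radius $\mu/2$, let $Q_\nu$ be the law of the sum of $n$ independent draws from $\nu$ and a standard Gaussian vector.

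**Lemma 3 (One cohort).** *Suppose $\mu^2\le1/\log(RJ)$. There is a Hilbert-valued map $\psi$ on this ball, with $\|\psi\|\le C\mu\sqrt K$, such that $\nu\mapsto\psi(\nu)=\int\psi\,d\nu$ is injective with compact convex range, and:*

1. *$\mathrm{TV}(Q_\nu,Q_{\nu'})\le Cn\|\psi(\nu)-\psi(\nu')\|$.*
2. *If $\psi(\nu_\theta)$ is Lipschitz in $\theta$, so is the density of $Q_{\nu_\theta}$. Wherever $\psi(\nu_\theta)$ is differentiable, the score has mean zero and $L^{2K}$ norm at most $Cn\|\partial_\theta\psi(\nu_\theta)\|$.*

**Lemma 4 (No alignment).** *Let $\mathbf A$ be uniform. Let $Y_1,\dots,Y_J$ have positive conditional densities $p_t(\cdot\mid\mathbf A,Y_{<t})$ that are Lipschitz in $\mathbf A$. For each $t\le J+1$ and $1\le\ell\le R/4$, suppose $Y_{<t}$ selects at most $R^\ell$ polynomials of degree at most $\ell$, each depending on at most $\ell$ columns.*

*These polynomials determine functions $\Phi_t(\mathbf A,Y_{<t})\ge1$, Lipschitz in $\mathbf A$, with $|\nabla\ln\Phi_t|^2\le8R$. Every polynomial $X$ selected for $(t,\ell)$ satisfies*
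$$\|X(\mathbf A)\|\le\Phi_t^\ell\|X\|_2,\qquad\|\partial_{ij}X(\mathbf A)\|\le2\Phi_t^\ell\|\partial_{ij}X\|_2.\tag2$$
*Let $L=C_1K^8$ for a suitable absolute constant $C_1$, and define*
$$W_t=\max_{i<j}\Big|\sum_{s<t}\mathbf 1\{\Phi_s\le2L\}\,\partial_{ij}\ln p_s(Y_s\mid\mathbf A,Y_{<s})\Big|.$$
*If $\mathbb EW_t^{2K}\le1$ for all $t$, then $\Pr[\max_t\Phi_t>L]\le R^{-2}$.*

*Proof of Theorem 2.* Condition on the aggregator's own randomness. We may assume $L^{16}\le R$, since otherwise the conclusion is trivial for large $C_0$. Put $\ell_1=\lfloor cR/L^8\rfloor$ with $c$ small. Then $\ell_1/K\to\infty$.

*Step 1: An auxiliary experiment.* For each history, let $m_t(\mathbf A)=\mathbb E\psi(q_t(\mathbf A\mathbf S))$ and $B=C\mu\sqrt K$. Let $\bar m_t$ be the part of $m_t$ at levels at most $\ell_1$.

In the auxiliary experiment, draw $Y_t$ from $Q_\nu$ with $n=n_t$, where $\psi(\nu)$ is the point of the range nearest to $\bar m_t(\mathbf A)$. Projection onto a closed convex set is 1-Lipschitz. By Lemma 3, the score in direction $ij$ has conditional $L^{2K}$ norm at most $Cn_t\|\partial_{ij}\bar m_t(\mathbf A)\|$.

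*Step 2: The conclusion in that experiment.* The function $m_t$ is invariant under signed column permutations, because the sources are symmetric and identically distributed. For $t\le J$, select the polynomials given by Lemma 2 for each nonconstant level of $\bar m_t$. For $t=J+1$, select the $R$ linear functions $\hat a^\top a_i$, which have $L^2$ norm $R^{-1/2}$.

When $\Phi_t\le2L$, Lemmas 1 and 2 together with (2) give
$$\|\partial_{ij}\bar m_t(\mathbf A)\|\le\frac{B\sqrt T}{R^{3/2}}\sum_{\ell=4}^{\ell_1}\Big(\frac{CL^8\ell}R\Big)^{\ell/8}\le\frac{CBL^4\sqrt T}{R^2}.$$
For the last step, we chose $c$ so that every base in the sum is at most $1/2$.

Martingale differences satisfy $\|\sum_tD_t\|_{L^p}^2\le(p-1)\sum_t\|D_t\|_{L^p}^2$ for $p\ge2$. With $p=2K$, the maximum over $i<j$ costs a factor of at most $R^{1/K}\le2$. Hence, for large $C_0$,
$$(\mathbb EW_t^{2K})^{1/(2K)}\le CK\beta L^4\sqrt T/R^2\le L^{-5}.\tag3$$
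By Lemma 4, $\max_t\Phi_t\le L$ with probability at least $1-R^{-2}$. On this event, $\max_i|\hat a^\top a_i|\le L/\sqrt R$.

*Step 3: Removing the truncation.* Lemma 1 gives $\|m_t-\bar m_t\|_2^2\le B^2e^{-\ell_1}$. For a transcript $y$, let $U_y$ be the set of $\mathbf A$ at which $\|m_t-\bar m_t\|>Be^{-\ell_1/4}$ for some $t$. Then
$$\mathrm{vol}(U_y)\le Je^{-\ell_1/2}\le e^{-\ell_1/4}.$$

Put $\eta(x)=\min\{1,(1-\log_2x)_+\}$ and $\chi=\eta(\max_{t\le J}\Phi_t/L)$. Let $F_y=\chi\sqrt{p(y\mid\mathbf A)}$, where $p$ is the auxiliary density of the whole transcript. Where $\chi>0$, every indicator in $W_{J+1}$ equals one. The log-Sobolev inequality (A1) and (3) therefore give
$$\int\mathrm{Ent}(F_y^2)\,dy\le\frac CR\,\mathbb E\big[R+R^2W_{J+1}^2\big]\le C(1+RL^{-10}).$$
The variational formula for entropy, applied to the test function $(\ell_1/4)\mathbf 1_{U_y}$, gives
$$\frac{\ell_1}4\int_{U_y}F_y^2\le\mathrm{Ent}(F_y^2)+\ln2\int F_y^2.$$
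Integrating over $y$, we obtain in the auxiliary experiment
$$\Pr[\mathbf A\in U_Y]\le R^{-2}+C(L^8/R+L^{-2})=o(1).$$

Finally, couple the true and auxiliary releases maximally, one round at a time. By Lemma 3, they differ with probability at most
$$\Pr[\mathbf A\in U_Y]+CBe^{-\ell_1/4}\sum_tn_t\le o(1)+C\sqrt{KJ}\,\beta e^{-\ell_1/4}=o(1).$$
The conclusion of Step 2 thus holds in the true experiment. ∎

### A. Extension to Repeated Participation

Suppose all $M$ subjects take part in every round, with $\|q_t\|\le\mu_t/2$ and $\sum_t\mu_t^2=\mu^2$.

**Proposition 1.** *Theorem 2 holds for such protocols with $\beta=M\mu$ and an additional failure probability of $\mu\sqrt M/4$.*

*Proof.* Replace each empirical sum by its population mean. The resulting releases are independent of the scans given $\mathbf A$. The joint law of scans and releases therefore has relative entropy at most $M\mu^2/8$ from the true joint law. By Pinsker's inequality, the total variation distance is at most $\mu\sqrt M/4$.

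Now consider the cohort protocol with parameter $\mu'$, sizes $n_t=\lceil M\mu_t/\mu'\rceil$ and statistics $(M/n_t)q_t$. It has the same population version. As $\mu'\to0$, its distance from that version tends to zero by the same calculation, and its precision tends to $M\mu$. ∎

**Remark 3.** $\mathsf{capeDJICA}$ clips each time point separately. It can be viewed as a protocol for $MT$ scans of length one with parameter $\mu/T$. When $T\gg M\mu^2$, Proposition 1 shows that every method of this form needs $\tilde\Omega(R^2/\mu)$ subjects. Algorithm 1 needs only $O(R/\mu)$ once $T\ge CR$.

## V. Short Scans: A Matching Algorithm

Let $\varsigma$ be the common sign of the kurtoses. For one time point $x$, define
$$\{u,v,w\}=\varsigma\Big(\mathbb E\big[(u^\top x)(v^\top x)(w^\top x)x\big]-(u^\top v)w-(u^\top w)v-(v^\top w)u\Big).$$
In the coordinates $v[i]=\sqrt{|\kappa_i|}\,a_i^\top v$, this is coordinatewise multiplication: $\{u,v,w\}[i]=u[i]v[i]w[i]$.

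The algorithm maintains vectors whose coordinates are close to $0$ or $\pm1$, and it repeatedly splits their supports in half. The privacy noise supplies the random signs that decide each split. Set
$$H=2\lceil25\ln R\rceil,\qquad\rho_k=\max\{2^{-k/2},R^{-1/2}\},\qquad\tau_k=\frac{\rho_k}{H^4},\qquad B_k=\frac{H^9R^2\rho_k^3}{\sqrt T}.$$

The estimate $\{u,v,w\}_k$ replaces the expectation above as follows. Average the integrand within each scan and clip the result to norm $B_k$. Then average over a fresh batch of cohorts, with Gaussian noise of standard deviation $\tau_k$.

> **Algorithm 2: Random splitting**
> 1. Starting from $z=0$, repeat $z\leftarrow z+\frac12(z-\{z,z,z\}_0)$ for $H$ steps. Put $z$ in a list.
> 2. For $k=0,\dots,\lceil3\log_2R\rceil-1$, process all listed vectors $v$ in parallel:
>    - Starting from $z=0$, repeat $z\leftarrow z+\frac12\{v-z,v+z,z\}_k$ for $H$ steps.
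>    - Replace $v$ by $(v+z)/2$ and $(v-z)/2$.
>    - Discard vectors of norm below $1/(2\sqrt{\kappa_+})$. Abort if more than $R$ remain.
> 3. Return the listed vectors, normalized.

**Theorem 3 (Tightness).** *Let $T\le R$. Suppose there are $J\ge\log^3R$ cohorts of equal size $n$, and*
$$\min\{\beta^2,M\}\ge\frac{R^4}T\log^{31}R.$$
*Then Algorithm 2 can be run as a cohort protocol, and it recovers $\mathbf A$ within $O(\log^{-2}R)$ with probability $1-o(1)$.*

**Remark 4.** Since $\beta^2=Mn\mu^2$, this matches Theorem 2 whenever $n\mu^2\le1$. In that regime, recovering all sources costs the same as finding one, up to logarithmic factors.

*Proof.* See Appendix F. ∎

## VI. Conclusion

We showed that subjects and time points are not smoothly interchangeable in private decentralized ICA. For $T\le cR$, no statistic of a scan improves on the $\sqrt T$ gain from averaging. For $T\ge CR$, local separation followed by two private releases is optimal up to a constant factor.

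Two cases remain open. For large cohorts and moderate $\mu$, Theorem 3 has an extra sampling term $R^4/T$ that our lower bound does not match. We also do not know whether Theorem 2 holds for repeated participation when $M\mu^2$ is large. The results are asymptotic, assume whitened data with independent time points, and do not optimize constants or logarithmic powers.

## Appendix A: Background on the Rotation Group

We use the metric in which the fields $\partial_{ij}$ are orthonormal. Its Ricci curvature is $(R-2)/2$.

**(A1) Log-Sobolev inequality and concentration [16].** For Lipschitz $F$,
$$\mathrm{Ent}(F^2)\le\frac4{R-2}\int|\nabla F|^2.$$
The $x$-neighborhood of a set of volume at least $1/2$ has volume at least $1-2e^{-cRx^2}$.

**(A2) Dimensions [17].** For $1\le\ell\le cR$, every irreducible representation occurring at level $\ell$ or above has dimension at least $(cR/\ell)^\ell$.

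**(A3) Polynomials.** If $X$ has degree at most $\ell\le R/4$ and $\|X\|_2=1$, then for $r\ge2$,
$$\|\partial_{ij}X\|_2\le\ell,\qquad\sum_{i<j}\|\partial_{ij}X\|_2^2\le2\ell R,\qquad\|X\|_r\le r^{2\ell},\qquad\|X\|_\infty\le R^{2\ell}.$$
The first bound is Bernstein's inequality for trigonometric polynomials. The Laplacian eigenvalues involved are at most $\ell(\ell+R-2)$, which gives the second bound. Together with the hypercontractivity implied by (A1), it also gives the third. The fourth holds because these polynomials form a translation-invariant space of dimension at most $R^{4\ell}$.

**(A4) Functions with small support.** Suppose a set $U$ depends only on the columns in $\mathcal I$, and a Lipschitz function $F$ vanishes outside $U$. Then
$$\ln\frac1{\mathrm{vol}(U)}\int F^2\le\frac4{R-2}\int\sum_{\{i,j\}\cap\mathcal I\ne\emptyset}(\partial_{ij}F)^2.$$

To prove this, let $\bar F^2$ be the average of $F^2$ over rotations of the other columns. The derivatives of $\bar F$ along those rotations vanish. The rotations act isometrically on the span of the remaining fields. By Cauchy–Schwarz, $\int|\nabla\bar F|^2$ is thus at most the integral on the right. Since $\bar F$ vanishes outside $U$, Jensen's inequality gives $\mathrm{Ent}(\bar F^2)\ge\ln(1/\mathrm{vol}(U))\int\bar F^2$. Now apply (A1).

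We also use the Fischer norm $\|\sum_\gamma c_\gamma x^\gamma\|_{\mathcal F}^2=\sum_\gamma\gamma!\,\|c_\gamma\|^2$.

## Appendix B: Proof of Lemma 1

*Step 1: A dominating kernel.* Let $\Omega$ be the sphere of radius $\sqrt R$, with uniform measure. Let $\mathcal H_\ell$ be its space of spherical harmonics of degree $\ell$, and put $\Pi_\ell=\prod_{j<\ell}(R+2j)$.

The von Mises–Fisher kernel of concentration $s$ acts on $\mathcal H_\ell$ by the Bessel ratio $b_\ell(s)=I_{R/2-1+\ell}(s)/I_{R/2-1}(s)$. The recurrence $I_{\nu-1}-I_{\nu+1}=(2\nu/s)I_\nu$ and the inequalities $0<I_{\nu+1}<I_\nu$ give
$$\prod_{j<\ell}\frac s{R+2j+s}\le b_\ell(s)\le\frac{s^\ell}{\Pi_\ell}.$$

Let $y$ be uniform on $\Omega$, let $x=(y+\sqrt8\,g)/3$ with $g$ a standard Gaussian vector, and put $\mathsf Pf(y)=\mathbb E[f(x)\mid y]$. Given $x$, the vector $y$ is von Mises–Fisher with concentration $\frac38\sqrt R\|x\|$.

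The norm $\|x\|$ has the same law as the norm of a source vector. The even moments of the sources are at most the Gaussian ones, so $\mathbb E\|x\|^{2\ell}\le\Pi_\ell$. The eigenvalue of $\mathsf{PP}^*$ on $\mathcal H_\ell$ is therefore
$$\mathbb E\,b_\ell\big(\tfrac38\sqrt R\|x\|\big)^2\le\frac{(9R/64)^\ell}{\Pi_\ell}\le\frac{(R/5)^\ell}{\Pi_\ell}\le b_\ell(R/4).$$
Thus $\mathsf{PP}^*$ is dominated by the Markov operator with kernel $\mathsf k(y,y')\propto e^{y^\top y'/4}$.

This domination passes to tensor powers. For bounded scalar $f$, the continuous function $\mathsf P^{\otimes T}f$ therefore lies in the reproducing kernel space of $\mathsf k^{\otimes T}$, with norm at most the $L^2$ norm of $f$. Evaluate it at $(\mathbf A\xi_1,\dots,\mathbf A\xi_T)$ and average over uniform sign vectors. For each coordinate $f_j$ of $f$, this gives
$$\mathbb Ef_j(\mathbf A\mathbf S)=\langle F_j,\Psi(\mathbf A)\rangle,\qquad\sum_j\|F_j\|^2\le B^2,\tag4$$
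where
$$\langle\Psi(\mathbf A),\Psi(\mathbf A')\rangle=\Lambda(\mathbf A^\top\mathbf A')^T,\qquad\Lambda(O)=\mathbb E_{\xi,\xi'}\,\mathsf k(\xi,O\xi').$$
Here $\Lambda^T$ is the $T$-th power of the scalar function $\Lambda$.

*Step 2: Typical values of $\Lambda$.* Let $v_\ell\in\mathcal H_\ell$ represent the functional $Y\mapsto\mathbb EY(\xi)$. By Schur orthogonality, $\Lambda=1+\sum_{\ell\ge1}\Lambda_\ell$ is an orthogonal sum with
$$\|\Lambda_\ell\|_2=\frac{b_\ell(R/4)\|v_\ell\|^2}{\sqrt{\dim\mathcal H_\ell}}.$$
The term $\Lambda_\ell$ has Laplacian eigenvalue $\ell(\ell+R-2)$.

Let $G_\ell$ be the degree-$\ell$ part of $\prod_i\cosh(x_i)e^{-x_i^2/2}$. It vanishes for $\ell=1,2,3$. A homogeneous harmonic polynomial $Y$ of degree $\ell$ satisfies
$$\mathbb EY(\xi)=\langle G_\ell,Y\rangle_{\mathcal F},\qquad\|Y\|_{\mathcal F}^2=R^{-\ell}\Pi_\ell\|Y\|_{L^2(\Omega)}^2.$$
Hence $b_\ell(R/4)\|v_\ell\|^2\le4^{-\ell}\|G_\ell\|_{\mathcal F}^2$.

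Cramér's bound for Hermite polynomials gives $\mathrm{He}_j(1)^2/j!\le2$. For $0<z\le1/2$, it follows that
$$\sum_\ell z^\ell\|G_\ell\|_{\mathcal F}^2=\Big(1+\sum_{j=4,6,\dots}\frac{\mathrm{He}_j(1)^2}{j!}z^j\Big)^R\le e^{8Rz^4/3}.$$
Take $z=\frac12\min\{1,\ell/R\}^{1/4}$ and use $\dim\mathcal H_\ell\ge\max\{1,R/\ell\}^\ell$. For $\ell\ge4$, we obtain
$$\|\Lambda_\ell\|_2\le0.6^\ell\min\{1,\ell/R\}^{\ell/4}\le0.6^\ell\,\ell/R.$$
Consequently $\|\Lambda-1\|_2\le C/R$ and $\|\nabla\Lambda\|_2\le C/\sqrt R$. By Markov's inequality, there is a closed set $\mathcal G$ of volume at least $1/2$ on which $|\ln\Lambda|\le C/R$ and $|\nabla\ln\Lambda|\le C/\sqrt R$.

*Step 3: High powers of $\Lambda$.* Up to a constant factor, $\Lambda(O)$ is the partition function of the Ising model with weights $e^{\xi^\top O\xi'/4}$.

We use the following result of [18]. For weights $e^{\sigma^\top\mathbf J\sigma/2}$ with $0\preceq\mathbf J\prec\mathbf I$,
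$$(1-\|\mathbf J\|)\operatorname{Var}\varphi\le\sum_i\mathbb E\operatorname{Var}(\varphi\mid\sigma_{-i}).$$
After adding $\mathbf I/4$, which does not change the law, our coupling matrix has eigenvalues $0$ and $1/2$. Applied to linear functions, the inequality bounds the second-moment matrix of $(\xi,\xi')$ by $2\mathbf I$. Applied to bilinear functions, it then gives $\operatorname{Var}(\xi^\top D\xi')\le8\|D\|_{\mathrm{Frob}}^2$.

Along a geodesic with current point $O$ and antisymmetric generator $E$, the second derivative of $\ln\Lambda$ is
$$\tfrac1{16}\operatorname{Var}(\xi^\top OE\xi')+\tfrac14\mathbb E[\xi^\top OE^2\xi'].$$
Its absolute value is at most $\|E\|_{\mathrm{Frob}}^2$. Taylor's formula from the nearest point of $\mathcal G$ now gives
$$|\ln\Lambda(O)|\le C\big(1/R+\mathrm{dist}(O,\mathcal G)^2\big).$$
By (A1), $R|\ln\Lambda|$ has an exponential tail with absolute constants. Since $|\Lambda^T-1|\le T|\ln\Lambda|e^{T|\ln\Lambda|}$, we conclude that
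$$\|\Lambda^T-1\|_2\le CT/R\qquad\text{for }T\le c_0R.\tag5$$

*Step 4: Multiplicity.* Consider the operator with kernel $\Lambda(\mathbf A^\top\mathbf A')^T$. It preserves levels and commutes with left translations. By (5), its Hilbert–Schmidt norm on functions of mean zero is at most $CT/R$.

By (A2), each of its eigenvalues at level $\ell$ or above has multiplicity at least $(cR/\ell)^\ell$. Each such eigenvalue is therefore at most $(CT/R)(cR/\ell)^{-\ell/2}$. This operator is $UU^*$ for the map $U:F\mapsto\langle F,\Psi(\cdot)\rangle$, so (4) proves the lemma. ∎

## Appendix C: Proof of Lemma 2

*Step 1: A polynomial representative.* By Weyl's construction [19], a function of level $\ell$ is the restriction of a polynomial $p$ in the span of the functions $\langle u,\mathbf A^{\otimes\ell}v\rangle$, where the tensors $u$ and $v$ are traceless.

This span splits into components indexed by partitions $\lambda$ of $\ell$. They are orthogonal in both the Fischer norm and the $L^2$ norm. On the component $\lambda$, Schur orthogonality gives $\|p\|_{\mathcal F}^2/\|p\|_2^2=\ell!\,d_\lambda/f_\lambda$. Here $d_\lambda$ and $f_\lambda$ are the dimensions of the corresponding representations of the orthogonal and symmetric groups.

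By the dimension formula of [20], this ratio is a product of $\ell$ factors in $[R-2\ell,R+2\ell]$. Hence $p$ is unique, and
$$(R/2)^\ell\|p\|_2^2\le\|p\|_{\mathcal F}^2\le(2R)^\ell\|p\|_2^2.\tag6$$
The first inequality also holds when only the tensors $u$ are traceless. Indeed, replacing each $v$ by its traceless part preserves the values on the group and is an orthogonal projection in the Fischer norm.

Let $p$ represent $F$. Write $p=\sum_\alpha X_\alpha$, where $X_\alpha$ has degree $\alpha_i$ in column $i$. These terms are Fischer-orthogonal, and the first inequality of (6) applies to each.

By uniqueness, $p$ inherits the symmetries of $F$. Flipping column $i$ together with a column absent from $\alpha$ shows that $X_\alpha=0$ unless every $\alpha_i$ is even. It follows that $p$ is invariant under all signed column permutations.

*Step 2: Entries equal to two.* Put $u_\alpha=\|X_\alpha\|_{\mathcal F}$. Tracelessness of the tensors $v$ gives $\sum_i\mathrm{Hess}_{a_i}p=0$. Thus, for each multi-index $\gamma$ with even entries and total degree $\ell-2$,
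$$\sum_i\mathrm{Hess}_{a_i}X_{\gamma+2e_i}=0.$$
The $i$-th term has Fischer norm $\sqrt{(\gamma_i+1)(\gamma_i+2)}\,u_{\gamma+2e_i}$. The terms with $\gamma_i=0$ are identical by symmetry. Therefore
$$\sum_{i:\gamma_i=0}u_{\gamma+2e_i}\le\sum_{i:\gamma_i>0}(\gamma_i+2)u_{\gamma+2e_i}.$$

Let $N_k$ be the sum of $u_\alpha$ over those $\alpha$ with exactly $k$ entries equal to two. Summing over all $\gamma$ with $k-1$ such entries gives $kN_k\le\ell(N_{k-1}+N_{k-2})$, with $N_{-1}=0$. Comparison with the coefficients of $e^{\ell(z+z^2/2)}$ yields $\sum_\alpha u_\alpha\le e^{3\ell/2}N_0$.

*Step 3: Counting.* In the indices contributing to $N_0$, every nonzero entry is at least four. There are no such indices if $\ell<4$, and otherwise there are at most $2^{\ell/2}(4eR/\ell)^{\ell/4}$. Cauchy–Schwarz and (6) give
$$\sum_\alpha\|X_\alpha\|_2\le(CR/\ell)^{\ell/8}\|F\|_2.$$
By symmetry, the terms involving column $i$ or column $j$ carry at most a fraction $2\ell/R$ of this sum. The derivative $\partial_{ij}$ annihilates all other terms. Apply the first bound of (A3) and absorb the factor $2\ell^2$ into the constant. ∎

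## Appendix D: Proof of Lemma 3

Take $\psi(u)=\big((4K)^{k/2}u^{\otimes k}/\sqrt{k!}\big)_{k\ge1}$. Then $\|\psi(u)\|^2\le e^{K\mu^2}-1\le CK\mu^2$. The range of $\nu\mapsto\psi(\nu)$ is compact and convex because $\psi$ is continuous on a compact ball. The map is injective because moments determine such laws.

Let $\phi$ be the standard Gaussian density and put $g_\nu(y)=\int e^{y^\top u-\|u\|^2/2}\,d\nu(u)$, so that $\nu*\phi=g_\nu\phi$. Write $\Delta=\|\psi(\nu)-\psi(\nu')\|$. The Hermite expansion and Gaussian hypercontractivity give
$$\|g_\nu-g_{\nu'}\|_{L^{4K}(\phi)}\le\Delta.$$

By Cauchy–Schwarz, the Fourier transform of $(g_\nu-g_{\nu'})\phi$ at $\zeta$ has modulus at most $\Delta e^{-\|\zeta\|^2/2+\|\zeta\|^2/(8K)}$. Thus $g_\nu\phi$ is also a bounded affine function of $\psi(\nu)$ in the supremum norm.

Replacing the $n$ draws one at a time gives
$$Q_\nu-Q_{\nu'}=\sum_{j=0}^{n-1}\nu^{*j}*\nu'^{*(n-1-j)}*\big((g_\nu-g_{\nu'})\phi\big).$$
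This proves the first claim and the Lipschitz property of the density.

Where $\psi(\nu_\theta)$ is differentiable, the same identity gives $\partial_\theta Q=n\,\nu^{*(n-1)}*(\dot g\phi)$, where $\dot g=\partial_\theta g_{\nu_\theta}$ and $\int\dot g\phi=0$. Hence the score has mean zero and equals
$$n\,\mathbb E\big[(\dot g/g)(U_1+Z)\mid Y\big],$$
where $U_1$ is the first draw, $Z$ is the noise and $Y$ is the release.

Jensen's inequality gives $\int g^{2-4K}\phi\le e^{2K^2\mu^2}$. By Cauchy–Schwarz,
$$\mathbb E\big|(\dot g/g)(U_1+Z)\big|^{2K}=\int|\dot g|^{2K}g^{1-2K}\phi\le\|\partial_\theta\psi(\nu_\theta)\|^{2K}e^{K^2\mu^2}.$$
Conditional expectation contracts $L^{2K}$ and $K\mu^2\le C$, so the second claim follows. ∎

## Appendix E: Proof of Lemma 4

*Step 1: Construction of $\Phi_t$.* Fix $t$, a history and $\ell$. Normalize the nonzero selected polynomials in $L^2$ and take them as the roots of a forest. The children of a node $X$ are its nonzero normalized derivatives $\partial_{ij}X/\|\partial_{ij}X\|_2$. Stop at depth $K\ell$.

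The forest has at most $2^{K^2\ell}$ nodes. Each has degree at most $\ell$ and depends on at most $3K\ell$ columns. For a node $\omega$ at depth $D$, put $y_\omega(\mathbf A)=2^{-D}\|X_\omega(\mathbf A)\|$. Define
$$\varphi_{t,\ell}=\max\{1,\max_\omega y_\omega\}^{1/\ell},\qquad\Phi_t=\max_\ell\varphi_{t,\ell}.$$
Then (2) holds.

By (A3), nodes at depth $K\ell$ have $y_\omega\le1$. Every other node satisfies
$$|\nabla y_\omega|^2\le8\ell R\sum_{\omega'\text{ child of }\omega}\pi_{\omega\omega'}\,y_{\omega'}^2,\qquad\sum_{\omega'}\pi_{\omega\omega'}\le1,\tag7$$
with weights $\pi_{\omega\omega'}=\|\partial_{ij}X_\omega\|_2^2/(2\ell R)$. Applying (7) to a maximizing node gives $|\nabla\ln\varphi_{t,\ell}|^2\le8R/\ell$ almost everywhere. This proves the gradient bound for $\Phi_t$.

*Step 2: Cutoff and partition of unity.* Write $\Phi_{<t}=\max_{s<t}\Phi_s$, with $\Phi_{<1}=1$. We will show that
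$$\Pr[\Phi_{<t}\le L,\ \varphi_{t,\ell}>L]\le2^{-K}.\tag8$$
With $\eta(x)=\min\{1,(1-\log_2x)_+\}$, put
$$\chi=\min\{\eta(\Phi_{<t}/L),\ \eta(L/\varphi_{t,\ell})\}.$$
Then $\chi=1$ on the event in (8), and $|\nabla\chi|^2\le CR$. Where $\chi>0$, we have $\Phi_{<t}<2L$ and $\max_\omega y_\omega>(L/2)^\ell$.

Let $k=K^2$, $\theta=(L/4)^\ell$ and $z_\omega=(y_\omega^k-\theta^k)_+$. Where $\chi>0$, the bound on the number of nodes gives
$$\|z\|\ge\Big(\sum_\omega y_\omega^{2k}\Big)^{1/2}-2^{K^2\ell/2}\theta^k\ge\frac12\Big(\sum_\omega y_\omega^{2k}\Big)^{1/2}.$$
On this set, define $w_\omega=z_\omega/\|z\|$, so that $\sum_\omega w_\omega^2=1$. We have $y_\omega^{2k-2}y_{\omega'}^2\le y_\omega^{2k}+y_{\omega'}^{2k}$, and every child has one parent. Thus (7) gives
$$\sum_\omega|\nabla w_\omega|^2\le\frac{\sum_\omega|\nabla z_\omega|^2}{\|z\|^2}\le64K^4\ell R.\tag9$$

*Step 3: Small supports.* Write $L=12r^2$. The set $U_\omega=\{y_\omega>\theta\}$ depends on at most $3K\ell$ columns. By (A3) and Markov's inequality, $\mathrm{vol}(U_\omega)\le3^{-r\ell}$.

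Apply (A4) to $\chi^Kw_\omega\big(\prod_{s<t}p_s\big)^{1/2}$, which vanishes outside $U_\omega$. At most $3K\ell R$ derivatives occur in (A4). Where $\chi>0$, each derivative of the log-likelihood is at most $W_t$ in absolute value.

Sum over $\omega$, use (9), and integrate over histories. This gives
$$r\ell\,\mathbb E\chi^{2K}\le C\,\mathbb E\big[K^2\chi^{2K-2}+\chi^{2K}(K^4\ell+K\ell W_t^2)\big].$$
By Hölder's inequality and $\mathbb EW_t^{2K}\le1$,
$$r\,\mathbb E\chi^{2K}\le CK^4\big(\mathbb E\chi^{2K}\big)^{1-1/K}.$$
The constant $C$ does not depend on $r$. Taking $r=2CK^4$, which fixes $C_1$, gives $\mathbb E\chi^{2K}\le2^{-K}$ and proves (8).

If $\max_t\Phi_t>L$, the event in (8) occurs for some $t$ and $\ell$. The total probability is at most $(J+1)(R/4)2^{-K}\le R^{-2}$. ∎

## Appendix F: Proof of Theorem 3

We first analyze an ideal run, in which $\{u,v,w\}_k$ equals $\{u,v,w\}$ plus independent $\mathcal N(0,\tau_k^2\mathbf I)$ noise.

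*Step 1: One coordinate.* Given $v$, the coordinates of $z$ evolve independently from zero according to
$$z\leftarrow\varphi(z)+\zeta,\qquad\varphi(z)=z+\tfrac12z(b^2-z^2),\qquad\zeta\sim\mathcal N(0,|\kappa_i|\tau_k^2/4).$$
Here $b=|v[i]|$, except that $b=1$ in the first line of the algorithm. With probability $1-o(1)$, every noise term in the run has magnitude at most $e_k=H\tau_k$. We work on this event.

If $b\le5/H^2$, then $|\varphi(z)|\le(1+b^2/2)|z|$ for $|z|\le1$. Hence $|z|\le2He_k$ throughout.

Now let $b\in[0.9,1.1]$. On $[-0.3,0.3]$ we have $\varphi'\ge1.27$. Fix all noise terms after the first. The values of the first term for which $z$ stays in this interval for $H/2$ steps form a set of diameter $O(1.27^{-H/2})$. That term has density $O(1/\tau_k)$, so this event has probability at most $R^{-4}$.

At its first exit, $|z|\le0.5$. The map $\varphi$ is odd and sends $[0.3,1.2]$ into $[0.4,1.11]$. On $[0.3,1.2]$,
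$$|b-\varphi(z)|=|b-z|\,|1-z(b+z)/2|\le0.82\,|b-z|.$$
The final value therefore satisfies $\big||z|-b\big|\le6e_k$. By symmetry, the final signs are independent and uniform.

*Step 2: The list.* We claim that at level $k$ the listed vectors have sets $\mathcal I(v)$ partitioning $\{1,\dots,R\}$, with
$$\big||v[i]|-1\big|\le6(k+1)/H^3\quad(i\in\mathcal I(v)),\qquad|v[i]|\le5He_k\quad(i\notin\mathcal I(v)).$$
Step 1 proves this at level zero.

For $i\in\mathcal I(v)$, one child has coordinate within $3e_k$ of $v[i]$, and the other has coordinate of magnitude at most $3e_k$. Assign $i$ to the first. For $i\notin\mathcal I(v)$, both children have coordinate of magnitude at most $3.5He_k\le5He_{k+1}$.

Vectors with nonempty sets are never discarded. Once $2^k\ge R$, vectors with empty sets have norm $O(H^{-2})$ and are discarded. The algorithm therefore does not abort, and the claim follows.

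Each source follows an independent uniform path down the binary tree. A Chernoff bound gives $|\mathcal I(v)|\le HR\rho_k^2$ at every node with probability $1-o(1)$. Consequently
$$\|v\|^2,\ \|z\|^2\le CHR\rho_k^2\tag{10}$$
throughout level $k$. Some two sources share a leaf with probability at most $1/R$. Otherwise every output vector is within $O(H^{-2})$ of a distinct signed column.

*Step 3: Clipping.* Consider a query with arguments $u,v,w$, and let $P=\|u\|\|v\|\|w\|$. By the sub-exponential assumption, each vector $(u^\top x)(v^\top x)(w^\top x)x$ has norm at most $H^6\sqrt R\,P$, except with probability $R^{-\omega(1)}$. Its mean has norm $O(P)$.

Truncation and Hoeffding's inequality for vectors bound the scan average by $CH^7\sqrt{R/T}\,P$, again except with probability $R^{-\omega(1)}$. Here we used $T\le R$. Under (10), this bound is less than $B_k$. By Cauchy–Schwarz, clipping changes the population mean by $R^{-\omega(1)}$.

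A step-by-step coupling shows that the run using clipped population means is within $o(1)$ of the ideal run in total variation.

*Step 4: Privacy and sampling.* There are at most $H^2$ steps. Give each step a fresh batch of at least $J/(2H^2)$ cohorts. Level $k$ has at most $\rho_k^{-2}$ vectors, so the concatenated statistic has norm at most $B=B_k/\rho_k$. Thus
$$B/\tau_k\le H^{13}R^2/\sqrt T.$$
By (1), the privacy noise has standard deviation at most $3HB/\beta\le\tau_k$. The aggregator adds independent noise to bring it to exactly $\tau_k$.

The empirical average over a batch has mean squared error at most $2H^2B^2/M$. By convexity and the chain rule, the relative entropy of the population run from the actual run is at most
$$\frac{H^{30}R^4}{TM}=o(1).$$
Pinsker's inequality completes the proof. ∎
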